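# A Short Proof of Universal Profitability in Markovian Price Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kakade and Kearns showed that when the bias of a stock's next move is an unknown function of its price, a single trading strategy can compete with a trader who knows that function. We prove their theorem by adding two telescoping sums. The strategy is a one-line formula with no parameters, and it satisfies a stronger bound, valid at every horizon.

## 1 Introduction

Kakade and Kearns [2005] study a price that moves one unit up or down at each step, with a bias that is an arbitrary function of the current price. Let $V^*$ be the expected per-step profit, over $T$ steps, of the best trader who knows all the biases. Their main theorem provides, for each $\gamma>0$, a strategy that knows neither the biases nor $T$ and earns at least $\frac{\gamma}{4}V^*-\sqrt{2\log(2)/T}$ per step, provided that $V^*\ge 2\sqrt\gamma$ and $T$ is large enough in terms of $\gamma$.

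We give a short proof of this theorem, with the same constants, by constructing a simpler strategy. The main observation is that the biases need not be learned. Betting against the previous move earns at least $(V^*)^2$ per step, apart from a correction controlled by the net change in price. A trend follower earns that net change, so a fixed mixture of the two cancels the correction. The proof needs no concentration inequality, no case analysis and no external regret theorem.

Section 2 sets up the model, and Section 3 discusses earlier work. The proof is in Section 4. Section 5, which the main proof does not use, treats the extension to auxiliary states.

## 2 Model and Definitions

Each integer $p$ has a *bias* $\epsilon(p)\in[-\frac12,\frac12]$, and $\vec\epsilon$ denotes the vector of all biases. The price starts at $p_1=0$. Given $p_1,\dots,p_t$, the move $x_t=p_{t+1}-p_t$ equals $+1$ with probability $\frac12+\epsilon(p_t)$ and equals $-1$ otherwise. Its conditional mean is therefore $\mu_t=2\epsilon(p_t)$. We put $p_0=0$, so that $x_0=0$.

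A *strategy* $A$ chooses a position $h_t\in[-1,1]$ from $p_1,\dots,p_t$. Its total gain and its expected per-step gain are

$$G(A)=\sum_{t=1}^T h_tx_t,\qquad V(A,\vec\epsilon,T)=\frac1T\,\mathbf E[G(A)].$$

Fractional positions are only a convenience. Buying one share with probability $(1+h_t)/2$, and shorting one otherwise, gives the same expected gain.

For any bounded $h_t$ determined by the history at time $t$, conditioning on that history gives

$$\mathbf E[h_tx_t]=\mathbf E[h_t\mu_t]. \tag{1}$$

Hence the best position is the sign of $\mu_t$, and the optimal value is

$$V^*=V^*(\vec\epsilon,T)=\frac1T\sum_{t=1}^T\mathbf E|\mu_t|\in[0,1].$$

Equation (1) with $h_t=\mu_t$, followed by the Cauchy–Schwarz inequality, gives

$$\mathbf E\sum_{t=1}^T\mu_tx_t=\sum_{t=1}^T\mathbf E[\mu_t^2]\ \ge\ T(V^*)^2. \tag{2}$$

These are the only probabilistic facts we use.

## 3 Related Work

The closest work is that of Kakade and Kearns [2005], and we know of no later proof of their theorem. From them we take the plan of pairing a trend follower with a strategy that earns $(V^*)^2$, and also the convexity step in (2).

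Their proof splits into cases according to the expected number of distinct prices visited. When it is small, they replay the move seen on the first visit to each price, and must control the dependence between that move and the number of returns. When it is large, they use Chernoff bounds to show that a long trend is unlikely to reverse quickly. They then remove the dependence on $T$ and join the cases with the experts algorithm of Cesa-Bianchi et al. [1997]. Their Section 5 gives a second argument without the Chernoff bounds. That argument still needs the first-visit analysis and the experts theorem, takes $T$ as input, and loses a factor of order $\sqrt{\log T}$ in the error term.

Both of our telescoping sums have known antecedents. The identity in Lemma 2 is a form of the discrete Stratonovich formula of Szabados; see Lemma 1 of Szabados and Székely [2009]. Lemma 3 is a standard kind of regret bound, and its square-root potential is a horizon-free variant of the one in Abernethy et al. [2008]. Lemma 6, used only in the extension, is a unit-step version of a pathwise Davis inequality of Beiglböck and Siorpaes [2015]. Up to sign, its position also appears in their paper. We prove all three lemmas directly.

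Contrarian rules are classical in finance (Lo and MacKinlay [1990]). Chakraborty and Kearns [2011] show that a market maker gains from local fluctuations and loses from net price change, a trade-off similar to that of Lemma 2. Our contribution is to apply the Stratonovich formula to the unknown bias itself, which ties the contrarian's profit to $V^*$.

## 4 Main Result

Let $A_{\rm mix}$ be the strategy whose position at time $t$ is

$$h_t=\frac15\left(\frac{2p_t}{\sqrt{p_t^2+t}}-(p_t-p_{t-1})\right). \tag{3}$$

The first term follows the overall trend, and the second opposes the latest move. Since $|h_t|\le 3/5$, the position limit is respected.

**Theorem 1** *(Main Result) For all biases $\vec\epsilon$ and all $T\ge1$,*

$$V(A_{\rm mix},\vec\epsilon,T)\ \ge\ \frac15\,V^*(\vec\epsilon,T)^2-\frac1{\sqrt T}. \tag{4}$$

*In particular, for every $\gamma>0$ such that $V^*(\vec\epsilon,T)\ge2\sqrt\gamma$,*

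$$V(A_{\rm mix},\vec\epsilon,T)\ \ge\ \frac\gamma4\,V^*(\vec\epsilon,T)-\sqrt{2\log(2)/T}. \tag{5}$$

Inequality (5) is the guarantee in Theorem 1 of Kakade and Kearns, with $A_{\rm mix}$ serving as the master strategy. Here one strategy works for all $\gamma$ and $T$ at once, and no lower bound on $T$ is needed.

We analyze the two terms of (3) separately and then add the results.

### 4.1 A Contrarian Strategy

Let $A_{\rm con}$ hold the position $-x_{t-1}$ at time $t$.

**Lemma 2** *(Contrarian Strategy) For all $\vec\epsilon$ and $T$,*

$$\mathbf E[G(A_{\rm con})]\ \ge\ T(V^*)^2-2\,\mathbf E|p_{T+1}|-1.$$

**Proof:** Let $F:\mathbb R\to\mathbb R$ be the continuous function with $F(0)=0$ that has slope $2\epsilon(q)$ on $[q-\frac12,q+\frac12]$ for each integer $q$. All slopes lie in $[-1,1]$, so $F(y)\le|y|$.

Consider the midpoints $y_t=(p_t+p_{t+1})/2$, starting from $y_0=0$. Both $y_{t-1}=p_t-x_{t-1}/2$ and $y_t=p_t+x_t/2$ lie in $[p_t-\frac12,p_t+\frac12]$, where $F$ has slope $\mu_t$. Thus

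$$F(y_t)-F(y_{t-1})=\tfrac12\,\mu_t(x_t+x_{t-1}).$$

Summing over $t$, we have on every path

$$\sum_{t=1}^T\mu_tx_t+\sum_{t=1}^T\mu_tx_{t-1}=2F(y_T)\ \le\ 2|p_{T+1}|+1.$$

The first sum has expectation at least $T(V^*)^2$, by (2). The second has expectation $-\mathbf E[G(A_{\rm con})]$, by (1). $\square$

### 4.2 A Momentum Strategy

Let $A_{\rm trend}$ hold the position $p_t/\sqrt{p_t^2+t}$ at time $t$. Its guarantee holds on every path.

**Lemma 3** *(Momentum Strategy) For any real numbers $x_1,\dots,x_T\in[-1,1]$ with partial sums $p_t=\sum_{u<t}x_u$,*

$$\sum_{t=1}^T\frac{p_t\,x_t}{\sqrt{p_t^2+t}}\ \ge\ |p_{T+1}|-2\sqrt T.$$

**Proof:** Put $r_t=\sqrt{p_t^2+t}$. Since $2r_tr_{t+1}\le r_t^2+r_{t+1}^2$,

$$r_{t+1}-r_t\ \le\ \frac{r_{t+1}^2-r_t^2}{2r_t}=\frac{2p_tx_t+x_t^2+1}{2r_t}\ \le\ \frac{p_tx_t}{r_t}+\frac1{\sqrt t}.$$

Sum over $t$, and use $r_1=1$, $r_{T+1}\ge|p_{T+1}|$ and $\sum_{t=1}^T1/\sqrt t\le2\sqrt T-1$. $\square$

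### 4.3 Adding the Two Bounds

**Proof of Theorem 1:** By (3), $5G(A_{\rm mix})=G(A_{\rm con})+2G(A_{\rm trend})$. When we apply Lemmas 2 and 3, the terms in $\mathbf E|p_{T+1}|$ cancel, leaving

$$5T\,V(A_{\rm mix},\vec\epsilon,T)\ \ge\ T(V^*)^2-1-4\sqrt T\ \ge\ T(V^*)^2-5\sqrt T.$$

This is (4). If $V^*\ge2\sqrt\gamma$, then $(V^*)^2/5\ge4\gamma/5\ge\gamma V^*/4$. Since $2\log 2>1$, (5) follows. $\square$

**Remark.** We make no claim about the particular master strategy assembled by Kakade and Kearns. Its momentum component is long whenever $p_t\ge\gamma T/4$ and short whenever $p_t\le-\gamma T/4$. As printed, that rule needs modification, because the price can oscillate across a threshold.

For example, take $\gamma=1/4$ and $T=16b$ with $b$ a large integer. Let the first move be upward with probability $1/3$. After that, let the price move away from $0$ with certainty, except that it always moves up from $-b$. The expected maximum price exceeds $\gamma T$, so their Theorem 3 asserts a per-step profit of at least $\gamma/2$. But the rule gains $T-b$ with probability $1/3$ and loses at least $(T-b)/2$ with probability $2/3$, so its expected profit is at most $0$. The smooth position in Lemma 3 avoids this problem.

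## 5 Extending the State

Kakade and Kearns also allow the bias to depend on an observable state $\sigma_t=(p_t,s_t)$, where each price occurs in at most $\kappa$ states. Given $\sigma_1,\dots,\sigma_t$, the move $x_t=\pm1$ now has mean $\mu_t=2\epsilon(\sigma_t)$. Strategies may use this whole history, and (1) and (2) hold as before. Lemma 2 no longer applies, but the same cancellation works with the largest displacement $M=\max_{t\le T}|p_t|$ in place of the final one.

**Theorem 4** *(Extended State) There is a strategy $A_{\rm ext}$, with no parameters, such that for all $\kappa$, $\vec\epsilon$ and $T$,*

$$V(A_{\rm ext},\vec\epsilon,T)\ \ge\ \frac{(V^*)^2}{20\kappa}-\frac1{\sqrt T}. \tag{6}$$

This implies Theorem 6 of Kakade and Kearns, and removes its need to know $T$. Indeed, their hypotheses give $(V^*)^2\ge16\gamma$ and $T\ge2$. The right side of (6) is then at least their bound $\frac{\gamma}{2\kappa}V^*-\sqrt{2\log(T)/T}$.

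We again use two strategies. The first, $A_{\rm last}$, holds $a_t=x_u$, where $u$ is the latest time before $t$ with $\sigma_u=\sigma_t$. If there is no such time, it holds $a_t=0$.

**Lemma 5** $\ \mathbf E[G(A_{\rm last})]\ge T(V^*)^2-\kappa\,\mathbf E[2M+1]$.

**Proof:** With $u$ as above, $\mu_t=\mu_u$, so $a_t\mu_t=x_u\mu_u$. As $t$ runs over the repeat visits in $\{1,\dots,T\}$, the time $u$ runs once over all of $\{1,\dots,T\}$ except the final visit to each state. At most $\kappa(2M+1)$ states are visited, and each omitted term is at most $1$. Therefore

$$\sum_{t=1}^Ta_t\mu_t\ \ge\ \sum_{u=1}^Tx_u\mu_u-\kappa(2M+1).$$

Take expectations and apply (1) and (2). $\square$

The second strategy, $A_{\rm range}$, holds $b_t=p_t/d_t$, where $d_t=\max(\sqrt t,|p_1|,\dots,|p_t|)$.

**Lemma 6** *On every path, $2G(A_{\rm range})\ge M-3\sqrt T$.*

**Proof:** Since $2p_tx_t=p_{t+1}^2-p_t^2-1$, summation by parts gives

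$$2G(A_{\rm range})=\frac{p_{T+1}^2}{d_T}+\sum_{t=2}^Tp_t^2\left(\frac1{d_{t-1}}-\frac1{d_t}\right)-\sum_{t=1}^T\frac1{d_t}.$$

The first sum has nonnegative terms, because $d_t$ is nondecreasing. For each integer $k$ with $\lceil\sqrt T\rceil<k\le M$, the first time $t$ with $|p_t|=k$ has $d_{t-1}=k-1$ and $d_t=k$. It contributes $k/(k-1)>1$. So the first sum is at least $M-\sqrt T-1$. The second sum is at most $2\sqrt T-1$. $\square$

**Proof of Theorem 4:** Write $L=G(A_{\rm last})$ and $R=G(A_{\rm range})$. Lemma 6 gives $2M+1\le4R+7\sqrt T$, so Lemma 5 gives

$$\mathbf E[L+4\kappa R]\ \ge\ T(V^*)^2-7\kappa\sqrt T.$$

Dividing by $1+4\kappa$, which lies between $4\kappa$ and $5\kappa$, we obtain

$$\mathbf E[\max(L,R)]\ \ge\ \frac{T(V^*)^2}{5\kappa}-2\sqrt T. \tag{7}$$

Now apply Lemma 3 to the numbers $z_t=(a_t-b_t)x_t/2\in[-1,1]$. Put $Z_t=\sum_{u<t}z_u$ and $g_t=Z_t/\sqrt{Z_t^2+t}$. The position

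$$c_t=\frac{1+g_t}2\,a_t+\frac{1-g_t}2\,b_t$$

lies in $[-1,1]$ and is known at time $t$. It earns

$$\sum_{t=1}^Tc_tx_t=\frac{L+R}2+\sum_{t=1}^Tg_tz_t\ \ge\ \frac{L+R}2+\frac{|L-R|}2-2\sqrt T=\max(L,R)-2\sqrt T.$$

Let $A_{\rm ext}$ hold $c_t/4$. Then (7) gives (6). $\square$
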